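\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\ensuremath{{\mathbb{R}}}}
\newcommand{\Complex}{\ensuremath{{\mathbb{C}}}}
\newcommand{\one}{\ensuremath{{\mathbf{1}}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent {\bf Proof.}}{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}
\title{Sharp bounds on the rate of harmonic synchronization under position, velocity, and acceleration coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical harmonic oscillators under fixed, symmetric, nonnegative position, velocity, and acceleration couplings are known to synchronize exactly when the second eigenvalue of a complex Laplacian has positive real part. This test is strengthened to a two-sided bound on the exponential rate of synchronization. Besides that real part, the bound involves only the number of oscillators, the extreme undamped frequencies, and a time constant that accounts for overdamping. It holds at all coupling strengths, and its constants are shown to be optimal for every network size. The same Laplacian is then used to estimate the synchronization time, from both sides, when each damper works intermittently under a persistence condition. The constant in this estimate depends only on the duty ratio and on the length of the persistence window relative to the fastest time scale of the network.
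\end{abstract}

\section{Introduction}

Take $q\geq 2$ copies of the oscillator $m_{0}\ddot x_{i}+k_{0}x_{i}=0$ (with $m_{0},k_{0}>0$) and connect them through their relative accelerations, velocities, and positions:
\begin{equation}\label{eqn:net}
m_{0}\ddot x_{i}+k_{0}x_{i}+\sum_{j=1}^{q}m_{ij}(\ddot x_{i}-\ddot x_{j})+\sum_{j=1}^{q}b_{ij}(\dot x_{i}-\dot x_{j})+\sum_{j=1}^{q}k_{ij}(x_{i}-x_{j})=0\,.
\end{equation}
The weights are symmetric and nonnegative. These are the node equations of LC-tanks joined by capacitors, resistors, and inductors. Let $M,B,K$ be the graph Laplacians of the three families of weights; for instance, $x^{T}Bx=\sum_{i<j}b_{ij}(x_{i}-x_{j})^{2}$. Tuna \cite{tuna21} merged them into the complex Laplacian
\[
\Lambda=(M+m_{0}I)^{-1/2}\big(B+j(K+k_{0}I)\big)(M+m_{0}I)^{-1/2}-j\frac{k_{0}}{m_{0}}I
\]
and obtained the following criterion.\footnote{Eigenvalues are numbered in order of increasing real part. The letter $j$, when not an index, is the imaginary unit.}

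\vspace{0.12in}

\noindent{\bf Test} \cite[Thm.~1]{tuna21}{\bf .} All the differences $x_{i}(t)-x_{j}(t)$ tend to zero, for every solution of \eqref{eqn:net}, precisely when $\gamma:=\re\lambda_{2}(\Lambda)$ is positive.

\vspace{0.12in}

The test does not say how long one has to wait. One would like to read this off the size of $\gamma$, much as the speed of a consensus protocol is read off the algebraic connectivity. But $\Lambda$ does not generate the dynamics. It is in general not normal, and its eigenvectors need not be modes of the network. The argument of \cite{tuna21} matches the undamped modes with the eigenvalues on the imaginary axis, and gives no information off that axis.

Our purpose is to find out what $\gamma$ does say about the exponential rate $\alpha$ of synchronization. With $n=q-1$, we prove that every network \eqref{eqn:net} satisfies
\begin{equation}\label{eqn:main}
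\min\left\{\frac{\gamma}{2n(1+\omega_{+}^{2})},\,\frac{1}{\tau}\right\}\leq\alpha\leq
\min\left\{n\cos^{2}\!\Big(\frac{\pi}{4n}\Big)\Big(1+\frac{1}{\omega_{-}^{2}}\Big)\gamma,\,\frac{2n}{\tau}\right\}.
\end{equation}
Here $\omega_{-}$ and $\omega_{+}$ are the lowest and highest frequencies of relative motion with the dampers removed, and $\tau\leq\|B\|/k_{0}$ is a time constant that measures overdamping. The test above is what remains of \eqref{eqn:main} when one only asks whether $\alpha$ is zero. We also prove that none of the four entries in \eqref{eqn:main} can be improved by a constant factor, whatever $q$ is. Thus a factor of order $q$ may really separate $\alpha$ from $\gamma$, in either direction. Finally we show that this factor disappears if one estimates the synchronization time through a singular value of $\Lambda$ in place of its eigenvalue. That estimate covers dampers that work intermittently, each on its own schedule, with a constant depending on how persistent they are.

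Spectral conditions for velocity-coupled harmonic oscillators go back to Ren \cite{ren08}. An independent position coupling is treated in \cite{tuna17,tuna19}, and acceleration coupling in \cite{tuna21}. Related criteria exist for networks with interior nodes \cite{tunaInt}, for oscillators without a common ground \cite{tunaGnd}, and for networks of which only the graphs are known \cite{tunaStr}. These criteria decide whether synchronization occurs. Rates have been studied in the theory of damped vibrations. The estimates based on quadratic forms and numerical ranges \cite{veselic03,jacob17} are suited to positive definite damping, which here means that the dampers alone connect the network. Perturbation methods deal with nearly modal damping \cite{veselic09} and with very strong damping \cite{taslaman14}. None of these restrictions is made in \eqref{eqn:main}. The result closest to it in spirit is the sharp resolvent bound of Davies and Simon \cite{davies06}, whose constant is also linear in the dimension. That bound compares the spectrum of a matrix with its own resolvent, while \eqref{eqn:main} compares the spectra of two different problems. For intermittent damping governed by one common signal, exponential stability under persistent excitation is studied in \cite{chaillet08,hante12}. What we add there is a two-sided estimate whose constant does not involve the size of the network.

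Section~\ref{sec:rate} proves \eqref{eqn:main}. Section~\ref{sec:sharp} builds the networks that show it to be sharp. Section~\ref{sec:time} treats the synchronization time and intermittent dampers.

\section{The second eigenvalue and the rate}\label{sec:rate}

We begin with the quantity to be estimated.

\begin{definition}
The oscillators {\em synchronize} if $x_{i}(t)-x_{j}(t)\to0$ for every pair $(i,j)$ and every solution. The {\em synchronization rate} $\alpha$ of \eqref{eqn:net} is the supremum of the numbers $a$ such that $x_{i}(t)-x_{j}(t)=O(e^{-at})$ for every pair and every solution.
\end{definition}

Norms are Euclidean or induced, and $\sigma_{\min}$ is the smallest singular value. Put $M_{\rm a}=M+m_{0}I$ and $K_{\rm a}=K+k_{0}I$. Let the columns of $U\in\Real^{q\times n}$ be an orthonormal basis of the orthogonal complement of the all-ones vector $\one_{q}$. Define the real symmetric matrices
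\[
D=U^{T}M_{\rm a}^{-1/2}BM_{\rm a}^{-1/2}U\geq0\,,\qquad R=U^{T}M_{\rm a}^{-1/2}K_{\rm a}M_{\rm a}^{-1/2}U>0\,.
\]
Since $M_{\rm a},B,K_{\rm a}$ are symmetric and have $\one_{q}$ as an eigenvector, they leave the range of $U$ invariant. Hence $y=U^{T}M_{\rm a}^{1/2}x$, which vanishes exactly when all $x_{i}$ agree, obeys
\begin{equation}\label{eqn:y}
\ddot y+D\dot y+Ry=0\,.
\end{equation}
Factor the characteristic polynomial of \eqref{eqn:y} as
\[
\Delta(s)=\det(s^{2}I+sD+R)=\prod_{k=1}^{2n}(s+p_{k})\,,\qquad p_{k}=a_{k}+j\nu_{k}\,.
\]
The list $(p_{k})$ is invariant under conjugation, and $\alpha=\min_{k}a_{k}$. Next let
\[
L=D+jR\,.
\]
We have $\Lambda\one_{q}=0$ and $\Lambda U=U(L-j(k_{0}/m_{0})I)$. An eigenvalue of $L$ with unit eigenvector $u$ equals $u^{*}Du+ju^{*}Ru$, so its real part is nonnegative. Therefore $\gamma$ is the smallest real part of an eigenvalue of $L$. The remaining quantities in \eqref{eqn:main} are
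\[
\omega_{-}=\sqrt{\lambda_{1}(R)}\,,\qquad\omega_{+}=\sqrt{\lambda_{n}(R)}\,,\qquad
\tau=\max_{u\neq0}\frac{u^{*}Du}{u^{*}Ru}=\|R^{-1/2}DR^{-1/2}\|\,.
\]
We read $1/0$ as $\infty$ and abbreviate $c_{n}=\cos^{2}(\pi/(4n))$.

Some facts are immediate. If $\Delta(s)=0$, there is a unit vector $u$ with $(s^{2}I+sD+R)u=0$, and then
\begin{equation}\label{eqn:scalar}
s^{2}+(u^{*}Du)s+u^{*}Ru=0\,.
\end{equation}
So $s\neq0$ and $\re s\leq0$. If $s$ is not real, then $|s|^{2}=u^{*}Ru\leq\omega_{+}^{2}$. If $s$ is real, then $-s\,u^{*}Du\geq u^{*}Ru$, whence $-s\geq1/\tau$. If $\re s=0$, then $u^{*}Du=0$, so that $Du=0$ and $u$ is an eigenvector of $R$. The same is true of an eigenvector of $L$ whose eigenvalue is imaginary. Conversely, an eigenvector of $R$ in the null space of $D$ gives both an imaginary root of $\Delta$ and an imaginary eigenvalue of $L$. (This is the reasoning of \cite{tuna21}.) Lastly, when $\alpha>0$,
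\begin{equation}\label{eqn:trace}
\tau\leq\tr(R^{-1}D)=\frac{\Delta'(0)}{\Delta(0)}=\sum_{k=1}^{2n}\frac{1}{p_{k}}\leq\frac{2n}{\alpha}\,.
\end{equation}
We record these standard observations.

\begin{lemma}\label{lem:basic}
For every network \eqref{eqn:net}:
\begin{enumerate}
\item Each of the conditions $\alpha=0$ and $\gamma=0$ is equivalent to $R$ having an eigenvector in the null space of $D$.
\item The nonreal roots of $\Delta$ satisfy $|s|\leq\omega_{+}$, and the real ones $s\leq-1/\tau$.
\item $0\leq\alpha\leq2n/\tau$.
\end{enumerate}
\end{lemma}

The new content of our main result lies in the two entries involving $\gamma$.

\begin{theorem}\label{thm:rate}
For every network \eqref{eqn:net}, the synchronization rate and $\gamma=\re\lambda_{2}(\Lambda)$ satisfy
\[
\min\left\{\frac{\gamma}{2n(1+\omega_{+}^{2})},\,\frac{1}{\tau}\right\}\leq\alpha\leq
\min\left\{nc_{n}(1+\omega_{-}^{-2})\gamma,\,\frac{2n}{\tau}\right\}.
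\]
\end{theorem}

The auxiliary quantities are easy to bound:
\[
\frac{k_{0}}{m_{0}+\|M\|}\leq\omega_{-}^{2}\leq\omega_{+}^{2}\leq\frac{k_{0}+\|K\|}{m_{0}}\,,\qquad\tau\leq\frac{\|B\|}{k_{0}}\,.
\]
Also $\gamma\leq\|B\|/m_{0}$. So for given $(m_{0},k_{0})$ and a given bound on the weighted degrees, there is a constant $C$ with $\gamma/(Cq)\leq\alpha\leq Cq\gamma$ for all sizes and all coupling graphs. Note that $\Lambda$ adds matrices of different physical dimensions and hence depends on the unit of time. This explains the sums $1+\omega_{+}^{2}$ and $1+\omega_{-}^{-2}$. The theorem is valid for any choice of unit. Indeed its proof works for every real symmetric pair $D\geq0$, $R>0$.

The proof rests on three lemmas. The first links the two spectra. The matrix $\Theta$ in it is the classical scattering matrix of a passive system, or characteristic function in the sense of Liv\v{s}ic \cite{livsic73}.

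\begin{lemma}\label{lem:det}
Let $X\in\Complex^{n\times n}$ satisfy $X+X^{*}>0$, and let $\re\kappa>0$. If $X-\kappa D$ is singular, then
\[
\left|\frac{\det(X-D)}{\det(X+D)}\right|\leq\left|\frac{\kappa-1}{\kappa+1}\right|.
\]
\end{lemma}

\begin{proof}
The matrix $X+D$ is invertible because its Hermitian part is positive definite. Let $\Theta=I-2D^{1/2}(X+D)^{-1}D^{1/2}$, so that $\det\Theta=\det(X-D)/\det(X+D)$. For any vector $e$, with $v=(X+D)^{-1}D^{1/2}e$,
\[
\|\Theta e\|^{2}=\|e\|^{2}-4\re v^{*}(X+D)v+4v^{*}Dv=\|e\|^{2}-4\re v^{*}Xv\leq\|e\|^{2}.
\]
Thus no eigenvalue of $\Theta$ has modulus above one. Let $Xu=\kappa Du$ with $u\neq0$. Then $Du\neq0$ and $(X+D)u=(1+\kappa)Du$. Hence $D^{1/2}u$ is an eigenvector of $\Theta$ with eigenvalue $(\kappa-1)/(\kappa+1)$. Multiplying the eigenvalues gives the claim.
\end{proof}

\begin{lemma}\label{lem:phase}
$\alpha\tan(\pi/(4n))\leq\omega_{-}$.
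\end{lemma}

\begin{proof}
We may assume $\alpha>0$. The function $\phi(\omega)=\sum_{k}\arctan((\omega+\nu_{k})/a_{k})$ is a continuous argument of $\Delta(j\omega)$. By conjugate symmetry $\phi(0)=0$ and, for $\omega\geq0$,
\[
\phi(\omega)=\frac12\sum_{k=1}^{2n}\int_{\nu_{k}-\omega}^{\nu_{k}+\omega}\frac{a_{k}\,dt}{a_{k}^{2}+t^{2}}\leq\sum_{k=1}^{2n}\arctan\frac{\omega}{a_{k}}\leq2n\arctan\frac{\omega}{\alpha}\,,
\]
since each integral is largest when its interval is centered at the origin. For $0\leq\omega<\omega_{-}$ let $H=R-\omega^{2}I>0$, and let $e_{i}(\omega)\geq0$ be the eigenvalues of $H^{-1/2}DH^{-1/2}$. Then $\Delta(j\omega)=\det H\prod_{i}(1+j\omega e_{i}(\omega))$, and by continuity $\phi(\omega)=\sum_{i}\arctan(\omega e_{i}(\omega))$. Take a unit vector $u$ with $Ru=\omega_{-}^{2}u$. By Lemma~\ref{lem:basic}, $u^{*}Du>0$. The largest $e_{i}(\omega)$ is at least $u^{*}Du/(\omega_{-}^{2}-\omega^{2})$, which tends to infinity as $\omega\uparrow\omega_{-}$. Therefore $\pi/2\leq\phi(\omega_{-})\leq2n\arctan(\omega_{-}/\alpha)$.
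\end{proof}

\begin{lemma}\label{lem:pair}
Let $n\geq2$, $a\geq\alpha>0$, $\eta\geq\alpha\tan(\pi/(4n))$, and $\nu\in\Real$. Then
\[
\frac{a}{a^{2}+(\eta-\nu)^{2}}+\frac{a}{a^{2}+(\eta+\nu)^{2}}\leq\frac{2c_{n}}{\alpha}\,.
\]
\end{lemma}

\begin{proof}
Put $t=\alpha\tan(\pi/(4n))$, $e=\eta^{2}-t^{2}\geq0$, and $P=a^{2}+\eta^{2}+\nu^{2}$. The left side equals $2aP/(P^{2}-4\eta^{2}\nu^{2})$. Since $n\geq2$ we have $a^{2}\geq3t^{2}$, and so
\[
P(P-a^{2}-t^{2})\geq(4t^{2}+e+\nu^{2})(e+\nu^{2})\geq4t^{2}\nu^{2}+4e\nu^{2}=4\eta^{2}\nu^{2}.
\]
The left side is thus at most $2a/(a^{2}+t^{2})$. This decreases in $a$ for $a\geq t$, and at $a=\alpha\geq t$ it equals $2c_{n}/\alpha$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:rate}.} By Lemma~\ref{lem:basic} we may assume $\alpha>0$ and $\gamma>0$. For $s,p$ in the open right half-plane define
\[
\delta(s,p)=\frac{2\re s\,\re p}{(\re s)^{2}+(\re p)^{2}+(\im s-\im p)^{2}}\in(0,1]\,.
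\]
With the convention $\artanh1=\infty$ we have
\begin{equation}\label{eqn:delta}
\left|\frac{s-p}{s+\bar p}\right|=\sqrt{\frac{1-\delta(s,p)}{1+\delta(s,p)}}=e^{-\artanh\delta(s,p)}.
\end{equation}

{\em The lower bound.} The real roots of $\Delta$ are covered by Lemma~\ref{lem:basic}. Consider a root $s=-a+j\omega$ with $a,\omega>0$. Set
\[
\sigma=js^{2},\qquad\kappa=-js=\omega+ja,\qquad X=\sigma I+jR\,.
\]
Then $\re\sigma=2a\omega>0$, and $X-\kappa D=j(s^{2}I+sD+R)$ is singular. Moreover $X+D=\sigma I+L$ and $X-D=\sigma I-L^{*}$. Writing $\lambda_{k}=\lambda_{k}(L)$, we get from Lemma~\ref{lem:det} and \eqref{eqn:delta}
\[
\artanh\delta(\kappa,1)\leq\sum_{k=1}^{n}\artanh\delta(\sigma,\bar\lambda_{k})\,.
\]
Since $\tanh$ is increasing and subadditive on $[0,\infty]$, it follows that
\[
\frac{2\omega}{1+|s|^{2}}=\delta(\kappa,1)\leq\sum_{k=1}^{n}\delta(\sigma,\bar\lambda_{k})\leq\sum_{k=1}^{n}\frac{4a\omega}{\re\lambda_{k}}\leq\frac{4na\omega}{\gamma}\,.
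\]
Cancelling $\omega$ and using $|s|\leq\omega_{+}$ gives $a\geq\gamma/(2n(1+\omega_{+}^{2}))$.

{\em The upper bound.} In view of Lemma~\ref{lem:basic}, only $\alpha\leq nc_{n}(1+\omega_{-}^{-2})\gamma$ is left. If $n=1$, then $2\alpha\leq a_{1}+a_{2}=D=\gamma$ and $c_{1}=1/2$, so the bound holds. Let $n\geq2$. Choose an eigenvalue $\lambda=\gamma+j\mu$ of $L$ with unit eigenvector $u$. Then $\gamma=u^{*}Du$ and $\mu=u^{*}Ru\geq\omega_{-}^{2}$. Let $s=\xi+j\eta$, with $\xi,\eta>0$, be the square root of $j\lambda$. Thus
\begin{equation}\label{eqn:xieta}
2\xi\eta=\gamma\,,\qquad\eta^{2}=\mu+\xi^{2}\geq\omega_{-}^{2}\,.
\end{equation}
This time take $X=sI+R/s$ and $\kappa=j/s$. We have $X+X^{*}>0$ and $\re\kappa>0$, and $X-\kappa D=-(j/s)(L-\lambda I)$ is singular. Furthermore
\[
\frac{\det(X-D)}{\det(X+D)}=\frac{\Delta(-s)}{\Delta(s)}=\prod_{k=1}^{2n}\frac{s-p_{k}}{s+\bar p_{k}}\,.
\]
So Lemma~\ref{lem:det} and \eqref{eqn:delta} yield
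\begin{equation}\label{eqn:key}
\artanh\frac{2\eta}{1+\xi^{2}+\eta^{2}}\leq\sum_{k=1}^{2n}\artanh\delta_{k}\,,\qquad\delta_{k}:=\delta(s,p_{k})\,.
\end{equation}

Suppose that $\alpha>nc_{n}(1+\omega_{-}^{-2})\gamma$, and put $r=2\eta/(1+\eta^{2})\leq1$. By \eqref{eqn:xieta},
\begin{equation}\label{eqn:contra}
\alpha>2nc_{n}(1+\eta^{-2})\xi\eta=4nc_{n}\xi/r\,.
\end{equation}
We show that this violates \eqref{eqn:key}. Note that $\delta_{k}\leq2\xi a_{k}/(a_{k}^{2}+(\eta-\nu_{k})^{2})$. Lemma~\ref{lem:pair} applies to each $(a_{k},\nu_{k})$, thanks to Lemma~\ref{lem:phase} and $\eta\geq\omega_{-}$. Together with conjugate symmetry and \eqref{eqn:contra}, it gives
\[
\delta_{k}\leq\frac{4c_{n}\xi}{\alpha}<\frac{r}{2}\,,\qquad\sum_{k=1}^{2n}\delta_{k}\leq\frac{4nc_{n}\xi}{\alpha}<r\,.
\]
By convexity, $\artanh\delta_{k}\leq(2\delta_{k}/r)\artanh(r/2)$. Hence
\begin{equation}\label{eqn:right}
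\sum_{k=1}^{2n}\artanh\delta_{k}<2\artanh\frac r2=\artanh\frac{r}{1+r^{2}/4}\,.
\end{equation}
On the other hand $\tau\geq\gamma/\mu\geq2\xi/\eta$, so $\alpha\leq2n/\tau\leq n\eta/\xi$. Comparing with \eqref{eqn:contra} and using $c_{n}\geq1/2$, we find $\xi^{2}<\eta r/2$, that is, $\xi^{2}/(1+\eta^{2})<r^{2}/4$. Consequently
\[
\frac{2\eta}{1+\xi^{2}+\eta^{2}}=\frac{r}{1+\xi^{2}/(1+\eta^{2})}>\frac{r}{1+r^{2}/4}\,.
\]
This and \eqref{eqn:right} contradict \eqref{eqn:key}.\hspace*{\fill}$\blacksquare$

\section{Extremal networks}\label{sec:sharp}

If $D$ and $R$ commute and no mode is overdamped, then $\alpha=\gamma/2$. One may therefore suspect that the factors $n$ in Theorem~\ref{thm:rate} come from the proof. The next result shows that they do not.

\begin{theorem}\label{thm:sharp}
Fix $q\geq2$ and $m_{0},k_{0}>0$.
\begin{enumerate}
\item If either entry on the left of \eqref{eqn:main} is multiplied by a constant greater than one, or either entry on the right by a constant less than one, then the resulting inequality fails for some coupling $(M,B,K)$.
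\item Let $w>0$, $w\neq1$, and $\theta(w)=\tanh\big(\frac1n\artanh\min\{w,1/w\}\big)$. There is a sequence of couplings with $\gamma>0$ along which $\omega_{\pm}\to w$, $\tau\to0$, and
\[
\frac{2\alpha}{\gamma}\to
\begin{cases}
\theta(w)/w&\text{if }(-1)^{n}(w-1)>0\,,\\
1/(w\theta(w))&\text{otherwise}\,.
\end{cases}
\]
\end{enumerate}
\end{theorem}

For fixed $w$ the number $\theta(w)$ is of order $1/n$. So both factors of order $q$ occur even under weak damping and with all frequencies of relative motion close to $w$. Take $w=2$, for example. There are networks of $101$ oscillators with $\alpha\approx\gamma/728$, and networks of $102$ oscillators with $\alpha\approx46\gamma$.

Our main examples are rings with a single damper. In circuit terms, consecutive tanks are joined by a capacitor and an inductor in parallel, as in Foster's canonical form \cite{foster24}, and one resistor joins the last tank to the first.

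\begin{lemma}\label{lem:ring}
Fix $m_{0},k_{0}>0$. Let $v\in\Real^{n}$ have positive entries and let $R_{0}=\diag(r_{i})>0$. There is a sequence of couplings whose pairs $(D,R)$ converge, after orthogonal changes of basis, to $(vv^{T},R_{0})$.
\end{lemma}

\begin{proof}
Take $m_{i,i+1}=\ell/v_{i}^{2}$ and $k_{i,i+1}=\ell r_{i}/v_{i}^{2}$ for $i=1,\ldots,n$, take $b_{1q}=\ell$, and use no other edges. Let $Y\in\Real^{q\times n}$ map $u$ to the unique $x\perp\one_{q}$ with $x_{i}-x_{i+1}=v_{i}u_{i}$. Put $Y_{\ell}=\ell^{-1/2}U^{T}M_{\rm a}^{1/2}Y$. Then
\[
Y_{\ell}^{T}Y_{\ell}=I+\frac{m_{0}}{\ell}Y^{T}Y,\qquad Y_{\ell}^{T}DY_{\ell}=vv^{T},\qquad Y_{\ell}^{T}RY_{\ell}=R_{0}+\frac{k_{0}}{\ell}Y^{T}Y.
\]
As $\ell\to\infty$ the positive factor in the polar decomposition of $Y_{\ell}$ tends to $I$. The orthogonal factor is the required change of basis.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:sharp}.} The numbers $\alpha,\gamma,\omega_{\pm},\tau$ are continuous in $(D,R)$ and invariant under orthogonal changes of basis. By Lemma~\ref{lem:ring} we may therefore use pairs $(vv^{T},R_{0})$ in place of networks. For an integer $N\geq1$ let $P_{N}^{\pm}(s)=((s+1)^{N}\pm(s-1)^{N})/2$ and $\varphi_{k}=(2k-1)\pi/(2N)$. Then
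\begin{equation}\label{eqn:pf}
P_{N}^{+}(s)=\prod_{k=1}^{N}(s+j\cot\varphi_{k})\,,\qquad
\frac{P_{N}^{-}(s)}{P_{N}^{+}(s)}=\sum_{k=1}^{N}\frac{(N\sin^{2}\varphi_{k})^{-1}}{s+j\cot\varphi_{k}}\,.
\end{equation}
Indeed, at $s=-j\cot\varphi$ the quotient equals $j\tan N\varphi$, which gives its $N$ poles and their residues; and it vanishes at infinity.

{\em Part 2.} Take $N=n$, $v_{k}=(n\sin^{2}\varphi_{k})^{-1/2}$, and $H=\diag(\cot\varphi_{k})$. By \eqref{eqn:pf} and the rank-one determinant formula,
\[
\det(sI+tvv^{T}+jH)=P_{n}^{+}(s)+tP_{n}^{-}(s)\,.
\]
So for $t>0$ the eigenvalues of $tvv^{T}+jH$ are the solutions of
\[
\left(\frac{1-\lambda}{1+\lambda}\right)^{n}=(-1)^{n}\,\frac{t-1}{t+1}\,.
\]
Let $g(t)$ be their smallest real part. Clearly $g(1)=1$. If $(-1)^{n}(t-1)>0$, write the right side as $r^{n}$ with $0<r<1$. The eigenvalues are then $(1-r\zeta)/(1+r\zeta)$ with $\zeta^{n}=1$, and their real parts are $(1-r^{2})/|1+r\zeta|^{2}$. In this case, therefore, $g(t)=(1-r)/(1+r)=\theta(t)$.

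Now let $D=\varepsilon tvv^{T}$ and $R=w^{2}I+\varepsilon H$ with $\varepsilon\downarrow0$. Then $\gamma=\varepsilon g(t)$, $\omega_{\pm}\to w$, and $\tau\to0$. Locally uniformly in $z\in\Complex$,
\[
(-j\varepsilon)^{-n}\Delta(-jw+\varepsilon z)\to\det(2wzI+twvv^{T}+jH)\,.
\]
By Hurwitz's theorem $\Delta$ has $n$ roots $-jw-\varepsilon\lambda/(2w)+o(\varepsilon)$, where $\lambda$ runs over the eigenvalues of $twvv^{T}+jH$. Their conjugates are the other $n$ roots. Hence
\[
\frac{2\alpha}{\gamma}\to\frac{g(tw)}{wg(t)}\,.
\]
Choose $t=1$ if $(-1)^{n}(w-1)>0$, and $t=1/w$ otherwise. Since $\theta(1/w)=\theta(w)$, this proves part~2.

{\em Part 1, left side.} In the example with $t=1$ we have $\alpha\tau\to0$, while the ratio of $\alpha$ to the first entry tends to $n(1+w^{2})\theta(w)/w$. For odd $n$ let $w\to0$, so that $\theta(w)\sim w/n$. For even $n$ let $w\to\infty$, so that $\theta(w)\sim1/(nw)$. In both cases the ratio tends to one, which settles the first entry.

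For the second entry take $M=K=0$ and $b_{ij}=m_{0}d/q$ for all $i\neq j$. Then $D=dI$ and $R=(k_{0}/m_{0})I$. As $d\to\infty$ we have $\alpha\to0$ and $\alpha\tau\to1$, while the first entry tends to infinity.

{\em Part 1, right side.} Take $N=2n$. Combining conjugate terms in \eqref{eqn:pf} gives
\[
\frac{P_{2n}^{-}(s)}{P_{2n}^{+}(s)}=\sum_{k=1}^{n}\frac{v_{k}^{2}\,s}{s^{2}+\cot^{2}\varphi_{k}}\,,\qquad v_{k}=(n\sin^{2}\varphi_{k})^{-1/2}.
\]
For $a>0$ let $D=avv^{T}$ and $R=a^{2}\diag(\cot^{2}\varphi_{k})_{k=1}^{n}$. Then
\[
\Delta(s)=a^{2n}\big(P_{2n}^{+}(s/a)+P_{2n}^{-}(s/a)\big)=(s+a)^{2n},
\]
so $\alpha=a$. As $D$ has rank one, equality holds throughout \eqref{eqn:trace}, and $\alpha=2n/\tau$. This settles the second entry.

Finally let $a\to\infty$. The numbers $\cot^{2}\varphi_{k}$, $k\leq n$, are distinct. First-order perturbation of $L/a^{2}$ thus shows that $L$ has the eigenvalues $ja^{2}\cot^{2}\varphi_{k}+av_{k}^{2}+O(1)$. Therefore $\gamma/\alpha\to\min_{k}v_{k}^{2}=1/(nc_{n})$. Since $\omega_{-}\to\infty$, the ratio of $\alpha$ to the first entry tends to one.\hspace*{\fill}$\blacksquare$

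\section{Synchronization time under intermittent damping}\label{sec:time}

The rate $\alpha$ is an asymptotic quantity, and it refers to a fixed network. We now estimate the actual waiting time, and we let the dampers fade or switch off. Replace each $b_{ij}$ in \eqref{eqn:net} by $g_{ij}(t)b_{ij}$, where $g_{ij}=g_{ji}:[0,\infty)\to[0,1]$ is measurable. We assume that for some $h>0$ and $\rho\in(0,1]$,
\begin{equation}\label{eqn:pe}
\frac1h\int_{t}^{t+h}g_{ij}(s)\,ds\geq\rho\qquad\text{whenever }t\geq0\text{ and }b_{ij}>0\,.
\end{equation}
No two dampers need ever be active together. The symbols $\Lambda,D,R,L$ and the numbers derived from them keep referring to the nominal weights $b_{ij}$.

Let $W$ be the matrix with one row $\sqrt{b_{ij}}\,({\rm e}_{i}-{\rm e}_{j})^{T}M_{\rm a}^{-1/2}U$ for each damper, ${\rm e}_{i}$ being the coordinate vectors. Then $W^{T}W=D$. Let $G(t)$ be the corresponding diagonal matrix of the $g_{ij}(t)$, and let $S=R^{1/2}$. Equation \eqref{eqn:y} is replaced by
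\begin{equation}\label{eqn:z}
\dot z=(A_{0}-F^{T}G(t)F)z\,,\quad
z=\begin{bmatrix}Sy\\ \dot y\end{bmatrix},\quad
A_{0}=\begin{bmatrix}0&S\\-S&0\end{bmatrix},\quad
F=\begin{bmatrix}0&W\end{bmatrix}.
\end{equation}
The quantity $\|z\|^{2}/2$ is the energy of the motion relative to the average. Its derivative is $-\|G^{1/2}Fz\|^{2}$, so it never increases.

\begin{definition}
The {\em synchronization time} $T_{\rm s}$ is the infimum of the $T>0$ such that $\|z(t+T)\|\leq\|z(t)\|/2$ for every $t\geq0$ and every solution of \eqref{eqn:z}.
\end{definition}

Every $T>T_{\rm s}$ has this property, and gives $\|z(t)\|\leq2^{1-t/T}\|z(0)\|$ for all $t\geq0$. The role of $\gamma$ is now played by
\[
\psi=\min\{\|(\Lambda-j\mu I)u\|:\mu\in\Real,\ u\in\Complex^{q},\ u\perp\one_{q},\ \|u\|=1\}\,.
\]
Equivalently, $\psi=\min_{\mu\in\Real}\sigma_{\min}(L-j\mu I)$. It is positive exactly when $\gamma$ is.

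\begin{theorem}\label{thm:time}
Under \eqref{eqn:pe} the oscillators synchronize if and only if $\gamma>0$. In that case
\[
\frac1C\left(\frac{\min\{1,\omega_{-}^{2}\}}{\psi}+\tau\right)\leq T_{\rm s}\leq C\left(\frac{\max\{1,\omega_{+}^{2}\}}{\psi}+\tau\right),
\]
where $C=(C_{0}/\rho)^{C_{0}(1+h\Omega)}$, $\Omega=\omega_{+}+\|D\|$, and $C_{0}$ is an absolute constant.
\end{theorem}

If $g_{ij}(t)\geq\rho$ at all times, we may take $h=1/\Omega$, and $C$ depends on $\rho$ alone. In particular $C$ is an absolute constant for the fixed network \eqref{eqn:net}. The upper bound also covers nonlinear dampers whose force is $b_{ij}f_{ij}(v)$ at relative velocity $v$, with $f_{ij}$ continuous and $\rho v^{2}\leq vf_{ij}(v)\leq v^{2}$. Indeed, along any solution such a damper acts as a linear one with $g_{ij}(t)\in[\rho,1]$.

One can return from $\psi$ to the second eigenvalue. By \cite[Thm.~6.3]{davies06}, an invertible $X\in\Complex^{n\times n}$ with $X+X^{*}\geq0$ satisfies $\|X^{-1}\|\leq\cot(\pi/(4n))/\min_{k}|\lambda_{k}(X)|$. Taking $X=L-j\mu I$ gives $1/\psi\leq4n/(\pi\gamma)$, and hence the following.

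\begin{corollary}
If \eqref{eqn:pe} holds and $\gamma>0$ then, with $C$ as in Theorem~\ref{thm:time},
\[
T_{\rm s}\leq C\left(\frac{4(q-1)\max\{1,\omega_{+}^{2}\}}{\pi\re\lambda_{2}(\Lambda)}+\tau\right).
\]
\end{corollary}

To prove the theorem we compare all three members of its inequality with $1/\beta$, where
\[
\beta=\min_{\omega\in\Real}\sigma_{\min}(j\omega I-A)\,,\qquad A=A_{0}-F^{T}F\,.
\]
The next two lemmas assume $\gamma>0$. Then $A$ is Hurwitz, so $\beta>0$. Testing with an eigenvector of $A_{0}$ shows that $\beta\leq\|D\|$. We will often use the following fact. If $X+X^{*}=2V^{*}V$ and $\sigma_{\min}(X)\geq\sigma>0$, then
\begin{equation}\label{eqn:fact}
Xv=e+V^{*}u\quad\Longrightarrow\quad\|v\|\leq\frac{\|e\|}{\sigma}+\frac{\|u\|}{\sqrt{\sigma}}\,.
\end{equation}
This holds because $(X^{-1}V^{*})(X^{-1}V^{*})^{*}$ is the Hermitian part of $X^{-1}$. Note also that, for any square $X$ and unit $v$, the real $\mu$ minimizing $\|(X-j\mu I)v\|$ is $\im v^{*}Xv$.

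\begin{lemma}\label{lem:beta}
If $\gamma>0$ then
\[
\max\left\{\frac{\min\{1,\omega_{-}^{2}\}}{\psi},\,\tau\right\}\leq\frac1\beta\leq8\left(\frac{\max\{1,\omega_{+}^{2}\}}{\psi}+\tau\right).
\]
\end{lemma}

\begin{proof}
{\em The left inequality.} The upper left block of $A^{-1}$ is $-S^{-1}DS^{-1}$, so $\tau\leq1/\beta$. Choose a unit vector $u$ and a real $\mu$ such that $e=(L-j\mu I)u$ has norm $\psi$. Then $\mu=u^{*}Ru=\omega^{2}$ for some $\omega\geq\omega_{-}$, and $\|Wu\|^{2}=\re u^{*}e\leq\psi$. Let $Z=D+j(R-\omega^{2}I)/\omega$. For every $v$, the matrix $A+j\omega I$ maps $(jSv/\omega,\,v)$ to $(0,\,-Zv)$. Hence $\sigma_{\min}(Z)\geq\beta$. Since $\omega Zu=e+(\omega-1)W^{T}Wu$, \eqref{eqn:fact} gives
\[
\omega\leq\psi/\beta+|\omega-1|\sqrt{\psi/\beta}\,.
\]
The right side increases with $\psi/\beta$ and equals $\omega$ at $\psi/\beta=\min\{1,\omega^{2}\}$. Thus $\psi/\beta\geq\min\{1,\omega_{-}^{2}\}$.

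{\em The right inequality.} Define $a,b>0$ by $a^{2}=\beta\max\{1,\omega_{+}^{2}\}/\psi$ and $b^{2}=\beta\tau$. We must show that $a^{2}+b^{2}\geq1/8$. Let $u$ now be a unit vector with $Ru=\omega_{-}^{2}u$. Then $(L-j\omega_{-}^{2}I)u=W^{T}Wu$, and \eqref{eqn:fact} gives $\psi\leq\|Wu\|^{2}\leq\tau\omega_{-}^{2}$. Therefore
\begin{equation}\label{eqn:ab}
\beta/\omega_{-}\leq ab\,.
\end{equation}
Choose a unit vector $z=(p,v)$ and a real $\omega$ such that $(A+j\omega I)z=(e_{1},e_{2})$ has norm $\beta$. That is,
\begin{equation}\label{eqn:pv}
j\omega p+Sv=e_{1}\,,\qquad-Sp-Dv+j\omega v=e_{2}\,.
\end{equation}
By minimality $|\omega|=|z^{*}A_{0}z|\leq\omega_{+}$. Conjugating if necessary, we take $\omega\geq0$. Also $\|Wv\|^{2}=-\re z^{*}(A+j\omega I)z\leq\beta$. Eliminating $p$ from \eqref{eqn:pv},
\[
(L-j\omega^{2}I)v=jSe_{1}-\omega e_{2}+(1-\omega)W^{T}Wv\,.
\]
Here $\|jSe_{1}-\omega e_{2}\|\leq\sqrt2\,\omega_{+}\beta$ and $|1-\omega|\leq\max\{1,\omega_{+}\}$. So \eqref{eqn:fact} yields
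\[
\|v\|\leq\sqrt2\,a^{2}+a\,.
\]
If $\omega\leq\omega_{-}$, we solve the second equation of \eqref{eqn:pv} for $p$. Using \eqref{eqn:ab} and $\|S^{-1}W^{T}\|=\sqrt\tau$, we get $\|p\|\leq\|v\|+b+ab$. If $\omega>\omega_{-}$, we use the identity $\omega(\|p\|^{2}-\|v\|^{2})=\im(p^{*}e_{1}-v^{*}e_{2})$, which follows from \eqref{eqn:pv}, to get $\|p\|^{2}\leq\|v\|^{2}+ab$.

Suppose $a^{2}+b^{2}<1/8$. Then $a+b<1/2$ and $ab<1/16$. The bounds above give $\|v\|<0.54$ and, in both cases, $\|p\|<0.74$. This contradicts $\|z\|=1$.
\end{proof}

The second lemma says that, up to the forcing, the relative velocities across the dampers are controlled by what is dissipated while the dampers are active. It uses the Logvinenko--Sereda theorem in the form due to Kovrijkine \cite[Thm.~1]{kovrijkine01}: there is an absolute constant $c\geq1$ such that, if a measurable set $E\subset\Real$ meets every interval of length $h$ in measure at least $\eta h>0$, and the Fourier transform of $f\in L^{2}(\Real)$ is supported in $[-\Omega,\Omega]$, then
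\begin{equation}\label{eqn:LS}
\|f\|_{L^{2}(\Real)}\leq(c/\eta)^{c(1+2h\Omega)}\|f\|_{L^{2}(E)}\,.
\end{equation}
Let $C_{1}$ be this constant for $\eta=\rho/2$, and let $C_{2}=1+C_{1}(1+\sqrt{2/\rho})$. We set $G(t)=I$ for $t<0$, so that \eqref{eqn:pe} holds for all real $t$. Below, $\|\cdot\|_{2}$ is the norm of $L^{2}(\Real)$.

\begin{lemma}\label{lem:sample}
Assume $\gamma>0$ and \eqref{eqn:pe}. Let $\zeta,e,u$ be square integrable on $\Real$, with $\zeta$ locally absolutely continuous and
\begin{equation}\label{eqn:forced}
\dot\zeta=(A_{0}-F^{T}GF)\zeta+e+F^{T}u\,.
\end{equation}
Then $\|F\zeta\|_{2}\leq C_{2}\big(J+\|u\|_{2}+\|e\|_{2}/\sqrt\beta\big)$, where $J=\|G^{1/2}F\zeta\|_{2}$.
\end{lemma}

\begin{proof}
Split $f=F\zeta$ as $f_{\rm lo}+f_{\rm hi}$, according to the frequencies $|\omega|\leq\Omega$ and $|\omega|>\Omega$. The Fourier transform of \eqref{eqn:forced} is $(j\omega I-A_{0})\hat\zeta=\hat e+F^{T}(\hat u-\widehat{Gf})$. For $|\omega|>\Omega$ we have $\|(j\omega I-A_{0})^{-1}\|\leq1/\|D\|$. Since $\|F\|^{2}=\|D\|\geq\beta$ and $0\leq G\leq I$,
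\[
\|f_{\rm hi}\|_{2}\leq J+\|u\|_{2}+\|e\|_{2}/\sqrt\beta\,.
\]
By \eqref{eqn:pe}, the set $E_{ij}=\{t:g_{ij}(t)\geq\rho/2\}$ meets every interval of length $h$ in measure at least $\rho h/2$. Let $\Pi(t)$ be the diagonal matrix of the indicator functions of these sets. Applying \eqref{eqn:LS} to each component of $f_{\rm lo}$, with its own set, gives
\[
\|f_{\rm lo}\|_{2}\leq C_{1}\|\Pi f_{\rm lo}\|_{2}\leq C_{1}\big(\|\Pi f\|_{2}+\|f_{\rm hi}\|_{2}\big)\leq C_{1}\big(\sqrt{2/\rho}\,J+\|f_{\rm hi}\|_{2}\big).
\]
The two estimates add up to the claim.
\end{proof}

For fixed dampers the passage from $\beta$ to the decay of solutions is known; see \cite{wei21}. The time cutoff used below is borrowed from the resolvent approach to observability \cite{burq04,miller05}.

\vspace{0.12in}

\noindent{\bf Proof of Theorem~\ref{thm:time}.} If $\gamma=0$, Lemma~\ref{lem:basic} provides a real $u\neq0$ with $Ru=\omega^{2}u$ and $Wu=0$. Then $y(t)=u\cos\omega t$ is a solution whatever $G$ is, and there is no synchronization. Let $\gamma>0$. We claim that
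\begin{equation}\label{eqn:claim}
\frac{1}{8(C_{2}+2)^{2}}\leq\beta T_{\rm s}\leq16(C_{2}+1)^{2}.
\end{equation}
Together with Lemma~\ref{lem:beta}, this proves the theorem with the constant $128(C_{2}+2)^{2}$, which is at most $C$ for a suitable absolute $C_{0}$.

{\em The upper bound.} Let $z$ solve \eqref{eqn:z}, with $\|z(t_{0})\|=1$ at some $t_{0}\geq0$. Let $\chi(t)=\sin(\pi(t-t_{0})/T)$ on $[t_{0},t_{0}+T]$ and $\chi=0$ elsewhere. Then $\zeta=\chi z$ satisfies \eqref{eqn:forced} with $e=\dot\chi z$ and $u=0$. The energy balance for $z$ gives
\[
\|e\|_{2}\leq\frac{\pi}{T}\sqrt{\frac T2}\,,\qquad J\leq\frac{1}{\sqrt2}\,,\qquad\|\zeta\|_{2}\geq\sqrt{\frac T2}\,\|z(t_{0}+T)\|\,.
\]
Rewrite \eqref{eqn:forced} as $\dot\zeta=A\zeta+e+F^{T}(I-G)F\zeta$. Take Fourier transforms, apply \eqref{eqn:fact} with $X=j\omega I-A$ and $V=F$, and then use Lemma~\ref{lem:sample}:
\[
\|\zeta\|_{2}\leq\frac{\|e\|_{2}}{\beta}+\frac{\|F\zeta\|_{2}}{\sqrt\beta}\leq(C_{2}+1)\left(\frac{\|e\|_{2}}{\beta}+\frac{J}{\sqrt\beta}\right).
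\]
Hence $\|z(t_{0}+T)\|\leq(C_{2}+1)\big(\pi/(\beta T)+1/\sqrt{\beta T}\big)$. This is at most $1/2$ when $\beta T=16(C_{2}+1)^{2}$.

{\em The lower bound.} Let $T>T_{\rm s}$ and $\varepsilon=\sqrt{\beta T}$. Choose a unit vector $z_{0}$ and a real $\omega$ with $\|(j\omega I-A)z_{0}\|=\beta$. Then $\|Fz_{0}\|^{2}=\re z_{0}^{*}(j\omega I-A)z_{0}\leq\beta$. Put $w(t)=\exp(j\omega t)z_{0}$. Define $e=(j\omega I-A)w$ and $u=(G-I)Fw$ on $[0,T]$, and let both vanish elsewhere. Thus $\|u\|_{2}\leq\varepsilon$ and $\|e\|_{2}=\varepsilon\sqrt\beta$.

Let $\zeta$ be the solution of \eqref{eqn:forced} that vanishes for $t\leq0$. It is square integrable by the upper bound just proved. On $[0,T]$ we have $\zeta=w-z$, where $z$ solves \eqref{eqn:z} with $z(0)=z_{0}$. As \eqref{eqn:z} has real coefficients, its complex solutions are also halved in time $T$. So $\|\zeta(T)\|\geq1/2$, and $\|\zeta\|\leq2$ on $[0,T]$. For all $t\geq0$, the energy balance and Lemma~\ref{lem:sample} give
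\begin{align*}
\frac12\|\zeta(t)\|^{2}+\int_{0}^{t}\|G^{1/2}F\zeta\|^{2}&=\re\int_{0}^{t}\big(\zeta^{*}e+(F\zeta)^{*}u\big)\\
&\leq2\varepsilon^{2}+C_{2}\varepsilon(J+2\varepsilon)=:Q\,.
\end{align*}
Taking $t=T$ shows $Q\geq1/8$, and letting $t\to\infty$ shows $J^{2}\leq Q$. The latter implies $C_{2}\varepsilon J\leq(Q+C_{2}^{2}\varepsilon^{2})/2$, whence $Q\leq(C_{2}+2)^{2}\varepsilon^{2}$. Therefore $\beta T\geq1/(8(C_{2}+2)^{2})$, which completes the proof of \eqref{eqn:claim}.\hspace*{\fill}$\blacksquare$

\section{Conclusion}

For identical harmonic oscillators under symmetric inertial, dissipative, and restorative coupling, the complex Laplacian carries quantitative information. Its second eigenvalue, together with the undamped frequency range and one time constant, bounds the synchronization rate from both sides, with constants that are optimal for every network size. Rings with a single damper show that a factor proportional to the size cannot be avoided in these bounds. The singular value $\psi$ bounds the synchronization time without that factor, and continues to do so for persistently intermittent dampers. All the arguments rely on the symmetry of the coupling, and directed networks remain outside their reach.

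\end{document}
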